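# Worst-case Expected Settling Time of Analytic Fixed-time Stable Stochastic Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies $n$-state discrete-time (DT) systems with real analytic dynamics and i.i.d. noise that satisfy the fixed-time Lyapunov inequality of Tatari and Modares, with gain $\alpha$ and a measurable Lyapunov function. Their worst-case expected settling time is determined up to a factor $O(n^2)$. It is governed by a universal constant $\kappa$ with $3/\sqrt2\le\kappa\le e$. Whatever the exponents of the inequality, the expected settling time is at most $200n^2\kappa^n/\alpha$. For every $n\ge2$ and $\alpha\in(0,1)$, it is at least $\kappa^n/(30\alpha)$ for some polynomial system with scalar noise and suitable exponents. Analytic systems that settle almost surely by a deterministic time are also considered. If the noise has finitely many values, with largest probability $p<1$, their worst-case expected settling time is $\min\{\kappa,1/p\}^{n+o(n)}$. For a fair coin it has the exact order $2^n$. The exact value of $\kappa$ is left open.

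**Index Terms**—Discrete-time systems, fixed-time stability, lower bounds, settling time, stochastic systems.

## I. Introduction

Fixed-time stability replaces a promise of eventual convergence by a settling-time bound that holds for every initial state. The value of such a bound depends on its size. It is therefore important to know how much of it comes from the Lyapunov analysis and how much is forced by the dynamics.

Finite-time and fixed-time stability of continuous-time systems are developed in [2], [3]. For DT systems, finite-time Lyapunov conditions are given in [4], [5] and fixed-time conditions in [1], [6]. Inputs and more general dissipation rates are treated in [7]. Tatari and Modares [1] consider the system

$$y(k+1)=f(y(k))+g(y(k))\nu(k)=:F(y(k),\nu(k)),\tag{1}$$

where $y(k)\in\mathbb R^n$, $f(0)=0$, $g(0)=0$, and the noise is i.i.d. with zero mean. Their Theorem 3 states a uniform bound on the expected settling time when a positive definite function $V$ satisfies

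$$\mathbb E[V(F(y,\nu))]\le\gamma(V(y)),\qquad \gamma(v)=\max\{0,\;v-\alpha\max\{v^{r_1},v^{r_2}\}\},\tag{2}$$

with $0<\alpha<1$ and $0<r_1<1<r_2$.

That bound tends to infinity as $r_2\to1$. For merely continuous dynamics, some dependence on the exponents is unavoidable (Example 2). For linear dynamics, a bound of a different kind is classical: if all long products from a finite set of $n\times n$ matrices vanish, then so do all products of length $n$ [8, Theorem 1.2]. A related feedback problem is solved in [9]. We are not aware of published bounds in terms of the dimension for the expected settling time of nonlinear systems.

In this paper, such bounds are obtained when $f$ and $g$ are real analytic on $\mathbb R^n$. There is a constant $\kappa\in[3/\sqrt2,e]$ with the following properties.

1. The exponents can be removed from the settling-time bound. Under (2), the expected settling time is at most $200n^2\kappa^n/\alpha$ (Corollary 1).
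2. For $n\ge2$, no bound in terms of $n$ and $\alpha$ can be smaller than $\kappa^n/(30\alpha)$, even for polynomial systems with scalar noise (Corollary 1).
3. Exponential growth persists for systems that settle almost surely by a deterministic time. For every finitely valued noise with largest probability $p<1$, the worst-case base is exactly $\min\{\kappa,1/p\}$ (Theorem 3).

In [1], $V$ is continuous and radially unbounded. Here any measurable positive definite $V$ is allowed. This relaxation is needed because an analytic system with a continuous $V$ settles in one step (Remark 3). The polynomial systems in items 2 and 3 have no prescribed degree. Example 1 gives a smaller exponential rate in degree four.

Several tools are borrowed. Dimension counts for images of composed maps are classical in systems theory [10]. Cutting a word hierarchically by comparing neighboring blocks goes back to comma-free codes [11], and random labels are used for this purpose in [12]. The selection of the smallest key in a window, used in Theorem 2, is the winnowing or minimizer rule of [13], [14].

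Section II reduces switched systems to a problem on words. Section III treats stochastic systems with a deterministic deadline, and Section IV treats general fixed-time stability in probability. Section V gives examples.

**Notations:** $A^*$ is the set of finite words over an alphabet $A$, $\varepsilon$ is the empty word, and $|w|$ is the length of $w$. A *factor* is a contiguous subword. A probability law $P$ on $A$ is extended to words by multiplication. The *rank* of an analytic map is the largest rank of its Jacobian. A system is *analytic* or *polynomial* if its defining maps are so on all of $\mathbb R^n$. The noise in (1) may have any finite dimension.

## II. Dead-beat Structure of Deterministic Switched Discrete-time Systems

This section describes the switching sequences that drive all states to the origin. Consider

$$y(k+1)=F_{a(k)}(y(k)),\qquad a(k)\in A,\tag{3}$$

where each $F_a:\mathbb R^n\to\mathbb R^n$ is analytic and $F_a(0)=0$. For $w=a_1\cdots a_k$, let $F_w=F_{a_k}\circ\cdots\circ F_{a_1}$.

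**Definition 1.** *(Depth function)* A depth function of height $n\ge1$ is a map $d:A^*\to\{0,\dots,n\}$ with $d(\varepsilon)=0$ such that, for all words $u,v,w$,

- **(D1)** $d(v)\le d(uvw)$;
- **(D2)** $d(uv)=d(v)$ implies $d(uvw)=d(vw)$.

It is *dead-beat* if $A$ is finite and all sufficiently long words have depth $n$. It is *proper* if it is dead-beat and every word of depth $n$ has at least $n$ letters. A *marker* is a word of depth $n$ that has no shorter factor of depth $n$.

No marker is a factor of another. Hence the occurrences of markers in a word can be listed so that both their first and their last positions strictly increase. A dead-beat depth function has finitely many markers. It also satisfies

$$d(a^i)\ge\min\{i,n\},\qquad a\in A,\tag{4}$$

because, by (D2), the sequence $d(a^i)$ is constant as soon as two consecutive terms agree.

Two proper depth functions will be used. The first is $\min\{|w|,n\}$. The second, denoted $d_<$, has height 2 on a finite ordered alphabet. It equals 1 on nonempty strictly increasing words and 2 on all other nonempty words. Its markers are the words $ab$ with $a\ge b$.

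**Lemma 1.** For the system (3), $d(w)=n-\operatorname{rank}F_w$ is a depth function of height $n$, and $d(w)=n$ if and only if $F_w\equiv0$.

**Proof.** The chain rule gives (D1). A map of rank zero is constant, and $F_w(0)=0$.

For (D2), let $F_{uv}$ and $F_v$ have the same rank $r$. The case $r=0$ is clear. Otherwise, choose $x$ at which the Jacobian of $F_{uv}$ has rank $r$. The Jacobian of $F_v$ then has its maximal rank $r$ at $F_u(x)$. By the constant rank theorem, $F_v$ maps a neighborhood $O$ of $F_u(x)$ submersively onto an $r$-dimensional submanifold $\Sigma$. Likewise, $F_{uv}$ maps a neighborhood $O'$ of $x$ submersively onto an open subset $\Sigma'$ of $\Sigma$.

The rank of $F_{uvw}$ on $O'$ and the rank of $F_{vw}$ on $O\cap F_v^{-1}(\Sigma')$ both equal the rank of $F_w|_{\Sigma'}$. An analytic map on $\mathbb R^n$ attains its rank on every nonempty open set, so (D2) follows. ∎

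The following theorem turns depth functions back into systems.

**Theorem 1.** Let $d$ be a dead-beat depth function of height $n$. There is a polynomial system (3) on $\mathbb R^n$ such that

1. $F_w\equiv0$ for all sufficiently long $w$;
2. $F_w(1,0,\dots,0)\ne0$ whenever $d(w)<n$;
3. $F_w\not\equiv0$ whenever $|w|<n$.

**Proof.** Let $A=\{1,\dots,m\}$, and let all words of length $L$ have depth $n$. For $0\le j\le n$, let $s_j(w)$ be the shortest suffix of $w$ of depth at least $j$, with $s_j(w)=w$ if there is none. Then $s_0(w)=\varepsilon$ and $|s_j(w)|\le L$. For $j\ge1$,

$$s_j(wa)=\begin{cases}s_j(s_{j-1}(w)a),& d(s_{j-1}(w)a)\ge j,\\ s_j(w)a,&\text{otherwise.}\end{cases}\tag{5}$$

The first case is immediate. In the second, it suffices to show that $d(va)<j$ for every suffix $v$ of $w$ with $d(v)<j$. If $v$ is a suffix of $s_{j-1}(w)$, this follows from (D1). Otherwise $s_{j-1}(w)$ is a shorter suffix of $v$, both words have depth $j-1$, and (D2) applies.

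Encode words injectively by $[\varepsilon]=0$ and $[wa]=(m+1)[w]+a$. Choose univariate interpolating polynomials $\chi_j,\psi_j$ such that, for $|v|\le L+1$,

$$(\chi_j([v]),\psi_j([v]))=\begin{cases}(0,[s_j(v)]),&d(v)\ge j,\\(1,0),&d(v)<j.\end{cases}$$

With $x_0\equiv0$ and $\xi_j=(m+1)x_j+a$, let the letter $a$ act by

$$x_j^+=\psi_j(\xi_{j-1})+\chi_j(\xi_{j-1})\xi_j\quad(1\le j<n),\qquad t^+=t^D\chi_n(\xi_{n-1}).\tag{6}$$

In the coordinates $y=t(1,x_1,\dots,x_{n-1})$, this reads $y^+=t^DQ_a(x)$, where $Q_a(x)=\chi_n(\xi_{n-1})(1,x^+)$. Take $D$ larger than the degrees of all $Q_a$. Then $F_a(y)=y_1^DQ_a(y_2/y_1,\dots,y_n/y_1)$ is a polynomial map that vanishes on $\{y_1=0\}$.

Call $x_j$ *correct* if it equals $[s_j(w)]$, where $w$ is the word read so far. Suppose that $x_{j-1}$ is correct. In the first case of (5), $x_j^+$ is correct regardless of $x_j$. In the second case, $x_j^+$ is correct if $x_j$ is. The second case lengthens $s_j$, so the first occurs in every $L+1$ consecutive steps. By induction, $x_j$ is correct from time $j(L+1)$ on. The first case for $j=n$ then gives $t=0$ by time $n(L+1)$. This proves 1).

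From $t=1$ and $x=0$, every $x_j$ is correct at all times, and $t$ stays equal to 1 while $d(w)<n$. This proves 2).

For 3), fix $w$ and regard $x(0)$ as a vector of indeterminates. We claim that $x_j(k)$ is nonconstant for $k<j$. It is affine in $x_j(0)$, with coefficient $\prod_{i<k}(m+1)\chi_j(\xi_{j-1}(i))$. Each $\xi_{j-1}(i)$ in this product is nonconstant by induction on $j$, and $\chi_j(0)=1$. Hence the coefficient is a nonzero polynomial, which proves the claim. For $t(0)=1$ and $k<n$, it follows that $t(k)$ is a product of powers of the nonzero polynomials $\chi_n(\xi_{n-1}(i))$, $i<k$. ∎

The lower bounds rely on the following way of stacking two depth functions.

**Lemma 2.** Let $d$ and $d'$ be proper, of heights $j$ and $h+1$, on alphabets $A$ and $A'$. Let $\phi$ assign a label in $A'$ to each marker of $d$. For $w\in A^*$, let $\Phi(w)$ list the labels of the marker occurrences in $w$, in order. Then

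$$d_\phi(w)=\begin{cases}d(w),&d(w)<j,\\ j-1+d'(\Phi(w)),&d(w)=j\end{cases}$$

is a proper depth function of height $j+h$. Its markers are the words $w$ that begin and end with a marker of $d$ and for which $\Phi(w)$ is a marker of $d'$.

**Proof.** By (4), $d_\phi(w)\ge j$ exactly when $d(w)=j$. Since $\Phi$ takes factors to factors, (D1) holds. Now let $d_\phi(uv)=d_\phi(v)$.

If this value is less than $j$, then $d(uvw')=d(vw')$ for all $w'$. A marker occurrence in $uvw$ that starts in $u$ would have the form $u'vw'$, with $u'$ a nonempty suffix of $u$. This would give $d(vw')=j$, contrary to minimality. Thus $\Phi(uvw)=\Phi(vw)$, and (D2) holds.

If the value is at least $j$, then $v$ contains a marker, so every occurrence that starts in $u$ ends within $uv$. Hence there are words $s,s'$ with

$$\Phi(uv)=s\Phi(v),\qquad \Phi(vw)=\Phi(v)s',\qquad \Phi(uvw)=s\Phi(v)s'.$$

Property (D2) of $d'$ now gives (D2) for $d_\phi$.

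Finally, $d_\phi(w)=j+h$ exactly when $d'(\Phi(w))=h+1$, which gives the description of the markers. Long words contain many marker occurrences of $d$, so $d_\phi$ is dead-beat. A word of depth $j+h$ contains at least $h+1$ such occurrences, each of length at least $j$, so it has at least $j+h$ letters. ∎

## III. Expected Settling Time for Dead-beat Stochastic Discrete-time Systems

This section introduces $\kappa$ and finds the worst-case growth rate for each finitely valued noise.

**Definition 2.** For the system (1), let $K(y)$ be the first time at which the solution starting from $y$ is at the origin. Define

$$\bar K=\sup_y\mathbb E[K(y)],\qquad S(k)=\sup_y\mathbb P(K(y)>k).$$

The system is *dead-beat* if $S(k)=0$ for some $k$.

**Definition 3.** Let $d$ have height $n$, and let $a_1,a_2,\dots$ be i.i.d. with law $P$. Let $\tau$ be the first $k$ with $d(a_1\cdots a_k)=n$, and put $\mu(d)=\mathbb E[\tau]$. For dead-beat $d$, the *density* $\lambda(d)$ is the sum of $P(u)$ over all markers $u$. Finally, $M_n$ is the supremum of $\mu(d)$ over all finite alphabets, laws, and dead-beat depth functions of height $n$.

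The density is the probability that a marker starts at a given position of a two-sided i.i.d. sequence. By the ergodic theorem, such probabilities equal long-run frequencies, and the two are used interchangeably. For positive integers $s$,

$$\lambda(d)\mu(d)\ge1,\qquad \mathbb P(\tau\le s)\le s/\mu(d).\tag{7}$$

For the first inequality, some marker starts at a position $i+1$ with $\tau>i$, so $1\le\sum_{i\ge0}\mathbb P(\tau>i)\lambda(d)$. For the second, cutting the sequence into independent blocks of length $s$ gives $\mu(d)\le s/\mathbb P(\tau\le s)$. The second argument does not require $d$ to be dead-beat.

**Lemma 3.**

1. Let (1) be analytic, and let $d$ be given by Lemma 1 with the noise values as letters. Then $K(y)\le\tau$ for all $y$, with almost sure equality for almost every $y$. Hence $S(k)=\mathbb P(\tau>k)$ and $\bar K=\mu(d)$.
2. Let $d$ be dead-beat of height $n$. Let $\nu$ have finitely many values, each either assigned a letter or declared *idle*. Let $\sigma$ be the number of samples needed for the non-idle ones to spell a word of depth $n$. Let $\sigma_N$ be the number needed to obtain $N$ non-idle samples. There are $N$, $y_0$, and a polynomial system (1) with $n+1$ states, driven by $\nu$, such that $K(y_0)>\sigma$ and $K(y)\le\sigma_N+1$ for all $y$.

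**Proof.** 1) The rank is lower semicontinuous in the noise values, so $d$ is measurable. Clearly $K(y)\le\tau$. If $F_w\not\equiv0$, its zero set has Lebesgue measure zero. Fubini's theorem, applied for each word length, gives the equality.

2) Choose a linear functional $\ell$ that separates the noise values, and a number $z_0$ different from their images. Interpolation in $z$ gives a polynomial map $Q(x,z)$ such that

- $Q(x,\ell(v))=Q_a(x)$ if the noise value $v$ has the letter $a$;
- $Q(x,z)=(1,x)$ if $z=z_0$ or if $z$ is the image of an idle value.

Let $Q^{(1)}$ be its first component. In the coordinates $y=t(1,x,z)$, put

$$y^+=t^D\big(Q(x,z),\;Q^{(1)}(x,z)\,\ell(\nu)\big).$$

For large $D$, this map is polynomial in $y$, affine in $\nu$, and zero on $\{y_1=0\}$. From the second step on, while $y_1\ne0$, it applies (6) with the letter of the previous sample, or leaves $x$ unchanged if that sample was idle. The proof of Theorem 1 gives the claim with $N=n(L+1)$ and $y_0=(1,0,\dots,0,z_0)$. ∎

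**Lemma 4.** The limit $\kappa=\lim_{n\to\infty}M_{n+1}^{1/n}$ exists, and

$$\kappa^{n-1}\le M_n\le e^{n-1}.\tag{8}$$

**Proof.** By (4), $M_1=1$. Next, let $d$ be dead-beat of height 2, and draw an edge $a\to b$ when $d(ab)=1$. By (4), (D2) and induction, every walk of positive length spells a word of depth 1. The graph is therefore acyclic. Every word of depth 1 is a path in this graph, so its letters are distinct and it is determined by its set of letters. Thus

$$\mu(d)=\sum_{d(w)\le1}P(w)\le\prod_{a\in A}(1+P(a))\le e.$$

Now let $d$ be dead-beat of height $i+j+1$. Let $B$ be the finite set of words of depth greater than $i$ whose shorter prefixes all have depth at most $i$. The random sequence splits into i.i.d. blocks from $B$. Their mean length is at most $M_{i+1}$, because $\min\{d,i+1\}$ is a dead-beat depth function.

Give a nonempty sequence of blocks $u_1,\dots,u_k$ the depth $d(u_1\cdots u_k)-i$. This defines a dead-beat depth function of height $j+1$ on the alphabet $B$. The number of blocks needed to reach its full depth is a stopping time of mean at most $M_{j+1}$. Wald's identity gives $M_{i+j+1}\le M_{i+1}M_{j+1}$. Fekete's lemma and $M_2\le e$ complete the proof. ∎

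The next lemma is the main step of the lower bounds. A single depth function of small density can be reused indefinitely, on any other alphabet. The only loss comes from the most likely letter.

**Lemma 5.** Let $d'$ be proper of height $h+1\ge2$ on an alphabet with law $P'$, and let $\beta>\lambda(d')^{1/h}$. Let $A$ be a finite alphabet with law $P$ and $p=\max_aP(a)<1$. There are a constant $C$ and proper depth functions $d_n$ of every height $n$ on $A$ such that

$$\lambda(d_n)\le C\max\{\beta,p\}^n.$$

**Proof.** Let $N$ be the largest length of a marker of $d'$. Choose $\delta>0$ with $\lambda(d')+2N\delta<\beta^h$. Then choose an integer $\ell_0$ with $p^{\ell_0}/(1-p)\le\delta$.

Let $d$ be proper of height $j$ on $A$, with density $\lambda>0$, and consider its marker occurrences in a two-sided random sequence. Call an occurrence *repeated* if one of the next $N$ occurrences is the same word. To bound the frequency $\eta$ of repeated occurrences, let $\ell$ be the distance between the two starting positions, and put $\ell_1=N/(\delta\lambda)$.

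- Suppose $\ell\le\ell_0$. Markers have at least $j$ letters, so $j$ consecutive letters must each equal the letter $\ell$ places earlier. Revealing them in order gives probability at most $p^j$. These cases contribute at most $\ell_0p^j$.
- Suppose $\ell_0<\ell\le\ell_1$. Given the first occurrence, the second prescribes at least $\min\{\ell,j\}$ new letters. These cases contribute at most
$$\lambda\sum_{\ell_0<\ell\le\ell_1}(p^\ell+p^j)\le\delta\lambda+(N/\delta)p^j.$$
- Suppose $\ell>\ell_1$. The half-open intervals from the start of each occurrence to the start of its $N$th successor cover every position exactly $N$ times. Those longer than $\ell_1$ therefore have frequency at most $N/\ell_1=\delta\lambda$.

Consequently, $\eta\le2\delta\lambda+(\ell_0+N/\delta)p^j$.

Now choose the labels $\phi(u)$ independently with law $P'$, one for each marker $u$ of $d$. By Lemma 2, a marker of $d_\phi$ starts at an occurrence exactly when the label sequence from that occurrence on begins with a marker of $d'$. If this occurrence and the next $N-1$ are distinct words, their labels are independent, and the event has probability $\lambda(d')$. The other occurrences have frequency at most $N\eta$. The average of $\lambda(d_\phi)$ over $\phi$ is thus at most $\lambda(d')\lambda+N\eta$, and some $\phi$ satisfies

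$$\lambda(d_\phi)\le(\lambda(d')+2N\delta)\lambda(d)+N(\ell_0+N/\delta)p^j.\tag{9}$$

Start from $d_j(w)=\min\{|w|,j\}$ for $1\le j\le h$, and obtain $d_{j+h}$ from $d_j$ in this way. Put $z_j=\lambda(d_j)/\max\{\beta,p\}^j$. Then (9) gives $z_{j+h}\le cz_j+C'$, with $c<1$ and $C'$ independent of $j$. Hence $z_j$ is bounded. ∎

Apply Lemma 5 to a uniform alphabet with $p<\beta$. By (7), $M_n\ge\beta^{-n}/C$, so $\kappa\ge1/\beta$. It follows that

$$\lambda(d')\ge\kappa^{-h}\quad\text{for every proper }d'\text{ of height }h+1\ge2.\tag{10}$$

**Theorem 2.** One has $3/\sqrt2\le\kappa\le e$ and, for all $n\ge1$,

$$\kappa^{n-1}\le M_n\le2n\kappa^n.$$

**Proof.** In view of (8), two inequalities remain. Both follow from (10) and the following construction.

Let $d$ be proper of height $n$. Attach to each letter an independent *key*, uniform on $\{1,\dots,R\}$, and let $d$ ignore the keys. Each marker occurrence *selects* the leftmost position of its smallest key. Label the marker by the pair consisting of this key and the number of its letters after the selected position. Order the labels lexicographically.

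Lemma 2 with $d'=d_<$ gives a proper depth function $d^R$ of height $n+1$. Its marker occurrences correspond to the pairs of consecutive occurrences $u,u'$ with $\phi(u)\ge\phi(u')$.

*Part 1: the upper bound on $M_n$.* The position selected by $u'$ cannot lie to the left of the one selected by $u$, since both positions would then lie in both occurrences. If the two positions agree, then $\phi(u)<\phi(u')$, because $u'$ ends later. Each marker occurrence of $d^R$ therefore introduces a new selected position. Hence $\lambda(d^R)$ is at most the probability that position 0 is selected.

Suppose that the key at 0 is $i+1$, with $i\ge1$. An occurrence that selects 0 lies in the maximal interval around 0 on which all keys exceed $i$. This interval is independent of the original letters, and its mean length is at most $2R/i$. By (7), it contains a marker with probability at most $2R/(i\mu)$, where $\mu=\mu(d)$. Therefore

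$$\lambda(d^R)\le\frac1R+\int_0^1\min\Big\{1,\frac2{\mu s}\Big\}ds\le\frac1R+\frac{2(1+\ln\mu)}{\mu}\le\frac1R+\frac{2n}{\mu},\tag{11}$$

where the last step uses (8). Letting $R\to\infty$ and using (10) gives $\mu\le2n\kappa^n$.

By Theorem 1 and Lemma 1, any dead-beat depth function can be replaced by a proper one of the same height without decreasing $\tau$. Thus $M_n\le2n\kappa^n$.

*Part 2: the lower bound on $\kappa$.* Take $d=d_<$ on the uniform alphabet $\{1,\dots,R\}$, and let $R\to\infty$, so that ties among the letters or keys being compared become negligible. Marker occurrences have limiting frequency $1/2$. Those that overlap their successor correspond to three decreasing letters and have frequency $1/6$. The rest have frequency $1/3$.

For disjoint consecutive occurrences, $\phi(u)\ge\phi(u')$ has limiting probability $1/2$. For overlapping ones, it holds when the last of the three keys is the smallest, which has limiting probability $1/3$. Hence

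$$\lambda(d^R)\to\frac13\cdot\frac12+\frac16\cdot\frac13=\frac29.$$

Since $d^R$ has height 3, (10) gives $\kappa^2\ge9/2$. ∎

The next theorem describes the effect of the noise law.

**Theorem 3.** Fix a zero-mean noise $\nu$ with finitely many values and largest probability $p<1$. Let $M_n(\nu)$ be the supremum of $\bar K$ over the analytic dead-beat systems (1) with $n$ states driven by $\nu$. Then

$$\lim_{n\to\infty}M_n(\nu)^{1/n}=\min\{\kappa,1/p\}.$$

If $p>1/\kappa$, there is a constant $c>0$, depending on $\nu$, such that

$$c\,p^{-n}\le M_n(\nu)\le\frac{p^{-n}}{1-p}.$$

Both statements remain true when only polynomial systems are allowed.

**Proof.** By Lemma 3, the depth function of such a system is dead-beat, and $M_n(\nu)\le M_n$. By (4), $\tau$ is at most the waiting time for $n$ consecutive copies of the most likely value. The mean of that waiting time is $(p^{-n}-1)/(1-p)$. These two facts give the upper bounds.

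Let $1<b<\kappa$. By (8) and Theorem 1, for every $h$ there is a proper $d$ of height $h$ with $\mu(d)\ge\kappa^{h-1}/2$. Taking first $h$ and then $R$ large in (11) gives $\lambda(d^R)<b^{-h}$. Apply Lemma 5 with $d'=d^R$, $\beta=1/b$, and the values of $\nu$ as the alphabet. By (7),

$$\mu(d_n)\ge C^{-1}\min\{b,1/p\}^n.$$

For $n\ge2$, Lemma 3 with no idle values turns $d_{n-1}$ into a polynomial dead-beat system with $n$ states and $\bar K\ge\mu(d_{n-1})$. Letting $b\to\kappa$ proves the limit. If $p>1/\kappa$, take $b=1/p$. ∎

**Remark 1.** Since $2<\kappa<3$, every two-valued noise has $M_n(\nu)=\Theta(p^{-n})$, and a fair coin gives $\Theta(2^n)$. Three equally likely values already give the largest possible base $\kappa$. By contrast, linear dead-beat systems settle within $n$ steps.

## IV. Settling-time Bounds for Fixed-time Stability in Probability

In this section, the noise law is arbitrary and no deterministic deadline is assumed. The Markov property gives $S(k+l)\le S(k)S(l)$, so the following limit exists.

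**Definition 4.** *(Tail ratio)* The tail ratio of (1) is $\rho=\lim_kS(k)^{1/k}=\inf_{k\ge1}S(k)^{1/k}$.

**Remark 2.** Global fixed-time stability in probability [1, Definition 6] asks for $\bar K<\infty$ and Lyapunov stability in probability. The second requirement follows from the first. Indeed, $S(k)\le\bar K/k$, and each $y(i)$ tends to zero almost surely as $y(0)\to0$. Since also $\bar K\le\sum_kS(k)$, the property is equivalent to $\rho<1$.

**Theorem 4.**

1. Every analytic system (1) with $n$ states that is globally fixed-time stable in probability satisfies
$$\frac1{1-\rho}\le\bar K\le\frac{200\,n^2\kappa^n}{1-\rho}.$$
2. For every $n\ge2$ and $\rho\in[0,1)$, there is a polynomial system (1) with $n$ states, finitely valued scalar noise, and tail ratio $\rho$, for which
$$\bar K\ge\frac{\kappa^n}{15(1-\rho)}.$$

**Proof.** By Lemma 3, $\bar K=\sum_{k\ge0}S(k)\ge\sum_{k\ge0}\rho^k$. Parts 1 and 2 below prove the upper bound by replacing the depth function of the system with a dead-beat one. Part 3 proves statement 2).

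Put $X=(1-\rho)\bar K$. We may assume $X\ge e$. Define

$$\theta=\frac1{nX},\qquad L=\Big\lceil\frac{\ln(nX)}{1-\rho}\Big\rceil,\qquad T=\Big\lfloor\frac{\bar K}{4L}\Big\rfloor.$$

Since $\rho<e^{-(1-\rho)}$ and $1\le(1-\rho)L\le2\ln(nX)$,

$$\rho^L<\theta,\qquad T\le\frac X4,\qquad T+1\ge\frac{X}{8\ln(nX)}.\tag{12}$$

*Part 1: forcing a deadline.* Regard blocks of $L$ noise values as letters, and let $d$ be the depth function of the system on this alphabet. With independent random blocks $b,b_1,b_2,\dots$, define

$$H(w)=\sum_{k\ge0}\theta^{-k}\,\mathbb P\big(d(wb_1\cdots b_k)<n\big).$$

The series is bounded by $\sum_k\theta^{-k}S(kL)$, which is finite by (12). If $d(w)<n$, then $H(w)=1+\theta^{-1}\mathbb E[H(wb)]$, and Markov's inequality gives

$$\mathbb P\big(H(wb)\ge H(w)\big)\le\theta.\tag{13}$$

Call a word *reduced* if each of its shorter suffixes has smaller depth. By (D2), prefixes of reduced words are reduced. Every word $w$ has a reduced suffix $\bar w$ of the same depth, and (D2) gives $H(wv)=H(\bar wv)$ for all $v$.

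For a letter $b$, call $sb$ *bad* if $s$ is reduced, $d(s)<n$, and either $H(sb)\ge H(s)$ or $|s|\ge T$. Let $\tilde d(w)=n$ if $w$ has a bad factor, and let $\tilde d(w)=d(w)$ otherwise.

The function $\tilde d$ clearly satisfies (D1). For (D2), only the case $\tilde d(uv)=\tilde d(v)<n$ needs attention. Then $uv$ has no bad factor, $d(uv)=d(v)$, and $d(uvw)=d(vw)$. A bad factor of $uvw$ not contained in $vw$ would start in $u$ and end in $w$. It would then have a reduced prefix $u'v$, with $u'$ a nonempty suffix of $u$. This contradicts $d(u'v)=d(v)$, so (D2) holds.

Moreover, $\tilde d$ is dead-beat on every finite set of letters. To see this, let $\tilde d(w)<n$. For each nonempty prefix $vb$ of $w$, the word $\bar vb$ is not bad. Hence $|\bar v|<T$ and $H(vb)<H(v)$. These words $\bar v$ have different values of $H$, so they are distinct. A finite alphabet has finitely many words shorter than $T$, which bounds $|w|$.

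*Part 2: the cost of the modification.* Consider a random word of $T$ blocks. By (7), it has $d=n$ with probability at most $TL/\bar K\le1/4$. Any bad factor $sb$ in it has $|s|<T$, and so satisfies $H(sb)\ge H(s)$. Each prefix has at most $n$ reduced suffixes of depth less than $n$, because their depths are distinct. By (12) and (13), a bad factor appears with probability at most $nT\theta\le1/4$. Thus

$$\mathbb P\big(\tilde d(b_1\cdots b_T)<n\big)\ge\tfrac12.$$

Draw $m$ independent blocks and use their indices as a uniform alphabet, with the depth function induced by $\tilde d$. With probability at least $1-T^2/m$, a word of $T$ uniform indices has no repetition, and the corresponding blocks are then i.i.d. For some outcome of the draw, therefore, this dead-beat depth function has $\mathbb P(\tau>T)\ge\frac12(1-T^2/m)$. Letting $m\to\infty$ gives $M_n\ge(T+1)/2$. By (12),

$$X\le16M_n\ln(nX).$$

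Since $\ln z\le\sqrt z$, this implies $\sqrt{nX}\le16nM_n\le16ne^{n-1}$, so $\ln(nX)\le6n$. Theorem 2 now gives $X\le96nM_n\le192n^2\kappa^n$.

*Part 3: the lower bound.* Choose a dead-beat $d$ of height $n-1$ with $\mu(d)\ge\kappa^{n-2}/2\ge\kappa^n/15$. Take a scalar noise with one value of probability $(1-\rho)P(a)$ for each letter $a$, and one idle value of probability $\rho$. Shift the values so that the mean is zero. For the system of Lemma 3, Wald's identity gives

$$\bar K\ge\mathbb E[\sigma]=\frac{\mu(d)}{1-\rho}.$$

Furthermore, $\rho^k\le S(k)\le\mathbb P(\sigma_N\ge k)$. The right side is $O(k^N\rho^k)$ if $\rho>0$, and is eventually zero if $\rho=0$. The tail ratio is therefore exactly $\rho$. ∎

The following corollary expresses Theorem 4 in terms of the Lyapunov inequality.

**Corollary 1.** Let (1) be analytic. If a measurable positive definite $V$ satisfies (2), then the system is globally fixed-time stable in probability, and

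$$\bar K\le\frac{200\,n^2\kappa^n}{\alpha}.$$

Conversely, for every $n\ge2$ and $\alpha\in(0,1)$, some polynomial system with $n$ states and scalar noise satisfies (2), for suitable $r_1,r_2$ and a bounded measurable positive definite $V$, and has

$$\bar K\ge\frac{\kappa^n}{30\,\alpha}.$$

**Proof.** Put $v_L=\alpha^{1/(1-r_1)}$ and $v_H=\alpha^{1/(1-r_2)}$. Then $\gamma(v)\le\min\{(1-\alpha)v,v_H\}$, and $\gamma(v)=0$ for $v\le v_L$. For $k\ge1$, it follows that $\mathbb E[V(y(k))]\le(1-\alpha)^{k-1}v_H$ and

$$\mathbb P(K(y)>k+1)\le\mathbb P(V(y(k))>v_L)\le(1-\alpha)^{k-1}v_H/v_L.$$

Thus $\rho\le1-\alpha$, and the first statement follows from Theorem 4.

For the converse, take the system of Theorem 4 with $1-\rho=\min\{1,2\alpha\}$. Choose $\theta\in(\rho,1-\alpha)$ and define

$$V(y)=\sum_{k\ge0}\theta^{-k}\,\mathbb P(K(y)>k).$$

Then $V(0)=0$, and there is a constant $C$ with $1\le V(y)\le C$ for $y\ne0$. For such $y$, $\mathbb E[V(F(y,\nu))]=\theta(V(y)-1)$. Choose $r_2>1$ with $\alpha C^{r_2-1}\le1-\theta$. Then $\gamma(v)\ge\theta v$ on $[1,C]$ for every $r_1\in(0,1)$, so (2) holds. ∎

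**Remark 3.** If $V$ is continuous, then $V\le v_L$ near the origin, and (2) forces $K(y)\le1$ almost surely there. For an analytic system, Lemma 3 then gives $\tau=1$ almost surely. The criterion of [1] must therefore admit discontinuous functions $V$ to cover any analytic system that needs more than one step.

## V. Illustrative Examples

Example 1 shows that exponential growth does not require high degree. Example 2 explains the role of analyticity and the need for Section IV.

**Example 1.** *(A quartic dead-beat system)* Let $\nu_1,\dots,\nu_J$ be independent fair signs, and put $b_j=(1+\nu_j)/2$ and $c_1\equiv1$. For $1\le j\le J$, consider

$$x_j^+=x_j+c_j(b_j-x_j),\qquad c_{j+1}^+=c_j(1-b_j+b_jx_j),\qquad t^+=t^4(1-c_{J+1}).$$

In the coordinates $y=t(1,x_1,\dots,x_J,c_2,\dots,c_{J+1})$, this is a system (1) with $n=2J+1$ states. The maps $f$ and $g$ are homogeneous quartic polynomials that vanish on $\{y_1=0\}$.

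Call a time with $c_j=1$ a *pulse* of $c_j$. Suppose that from some time on $c_j\in\{0,1\}$ and its pulses have bounded gaps. After the next pulse, $x_j$ always stores the bit read at the latest pulse. Thereafter $c_{j+1}^+\in\{0,1\}$, and each pulse is passed to $c_{j+1}$ unless $(x_j,b_j)=(0,1)$. In that case the following pulse is passed. By induction, $c_{J+1}$ has a pulse by a time that depends only on $J$, and then $t^+=0$. The system is dead-beat.

Now start from $y=(1,0,\dots,0)$. The pulse times of $c_j$ are independent of the sequence $b_j$, so each pulse is passed with probability at most $3/4$. Hence $\mathbb P(c_{J+1}(k)=1)\le(3/4)^J$ for every $k$, and $\mathbb P(K\le k)\le k(3/4)^J$. Summing the tail probabilities gives

$$\bar K\ge\tfrac12\,(4/3)^{(n-1)/2}.$$

**Example 2.** *(Continuous scalar systems)* Let $\alpha=1/2$ and $V(y)=|y|$. The system $y^+=\gamma(|y|)$ satisfies (2). From $y(0)=1$, each fixed iterate $y(k)$ tends to $2^{-k}$ as $r_1\to1$, so the settling time tends to infinity. For continuous dynamics, there is thus no bound in terms of $n$ and $\alpha$ alone.

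With a fair sign $\nu$, the system $y^+=(1+\nu)\gamma(|y|)$ also satisfies (2). It stays at $y=1$ for $k$ steps with probability $2^{-k}$. Hence (2) does not imply the almost sure deadline asserted within the proof of [1, Theorem 3]. For this reason, Corollary 1 was proved through the tail ratio and does not use that theorem.

## VI. Conclusion

The worst-case expected settling time of analytic fixed-time stable stochastic DT systems was determined up to a factor $O(n^2)$. It is $\kappa^n/(1-\rho)$ for a given tail ratio $\rho$. It is $\kappa^n/\alpha$ under the inequality of [1] with a given gain $\alpha$, unrestricted exponents, and a measurable Lyapunov function. For dead-beat systems driven by a prescribed finitely valued noise, the base is $\min\{\kappa,1/p\}$. The exact value of $\kappa\in[3/\sqrt2,e]$, the need for the factor $n^2$, and the best base for a fixed polynomial degree remain open.

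## References

[1] F. Tatari and H. Modares, "Deterministic and stochastic fixed-time stability of discrete-time autonomous systems," *IEEE/CAA J. Autom. Sinica*, vol. 10, no. 4, pp. 945–956, 2023. Statements are cited from arXiv:2202.11225.

[2] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, no. 3, 2000.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, 2012.

[4] W. M. Haddad and J. Lee, "Finite-time stability of discrete autonomous systems," *Automatica*, vol. 122, art. 109282, 2020.

[5] J. Lee, W. M. Haddad, and M. Lanchares, "Finite time stability and optimal finite time stabilization for discrete-time stochastic dynamical systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 3978–3991, 2023. Correction: same journal, pp. 5624–5626, 2025.

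[6] J. Lee and W. M. Haddad, "Fixed time stability of discrete-time stochastic dynamical systems," *Automatica*, 2024.

[7] S. Rubaiyat and J. I. Poveda, "Fixed-time ISS for interconnected discrete-time systems," Parts I and II, arXiv:2610.00657 and arXiv:2610.00660, 2026.

[8] M. Philippe, G. Millerioux, and R. M. Jungers, "Deciding the boundedness and dead-beat stability of constrained switching systems," arXiv:1512.04887, 2015.

[9] F. Picchiotti, T. Alves Lima, and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[10] E. D. Sontag, *Polynomial Response Maps*. Springer, 1979.

[11] W. L. Eastman, "On the construction of comma-free codes," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[12] K. Mehlhorn, R. Sundar, and C. Uhrig, "Maintaining dynamic sequences under equality tests in polylogarithmic time," *Algorithmica*, vol. 17, 1997.

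[13] S. Schleimer, D. S. Wilkerson, and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," in *Proc. ACM SIGMOD*, 2003.

[14] M. Roberts, W. Hayes, B. R. Hunt, S. M. Mount, and J. A. Yorke, "Reducing storage requirements for biological sequence comparison," *Bioinformatics*, vol. 20, 2004.
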